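# Monotone and continuous random variate generation for log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact generator for all log-concave densities on the real line whose output, for fixed random numbers, is monotone in the likelihood ratio order and continuous in the density. It needs values of the unnormalized density, a mode, and the normalization constant to within a fixed factor. In the real number model with indexed access to the random numbers, its expected time is uniformly bounded. No exact black box generator for this class is monotone in the usual stochastic order.

*Keywords:* Random variate generation; Log-concavity; Common random numbers; Monotone coupling; Expected time analysis

## 1. Introduction

This note is about exact generators that respect the order between densities. Our starting point is Devroye's generator [5] for the densities proportional to

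$$x^{-\lambda}e^{-x},\qquad s\le x\le t .$$

A logarithmic transformation makes them log-concave, with an explicit mode and scale. Rejection is then uniformly fast, and the incomplete gamma integral is never computed. That generator is meant for parameters that vary between calls.

When the calls are to be compared, and therefore share their random numbers, one wants more. The output should rise with $s$ and $t$, fall with $\lambda$, and move continuously. Monotonicity and continuity are the main reasons why common random numbers work [10]. Inversion has both properties, but it needs the very integral that rejection avoids. Rejection can jump, in either direction, whenever a decision to accept changes. We show that one can have these properties at uniformly bounded cost, for all log-concave densities at once.

Throughout, $f$ and $g$ are upper semicontinuous log-concave functions on $\mathbb R$ with finite positive integrals. The corresponding distribution functions are $F$ and $G$. The *scale* of $f$ is $\sigma=\int f/\max f$. We write $f\preceq g$ for the likelihood ratio order:

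$$f(y)g(x)\le f(x)g(y)\quad\text{for all }x\le y .$$

Translation to the right, multiplication by an increasing function, and raising either endpoint of a truncation all move a density up in this order.

The *seed* is an array of independent uniform $(0,1)$ random variables, one of which is called $U$. Reading an entry by its index takes unit time. So do real arithmetic, comparison, the floor function, $\exp$, $\log$, and an evaluation of $f$. A *black box algorithm* is given these evaluations, a mode $m$, and a number $z$ with $z/K\le\sigma\le z$, where $K$ is fixed.

For each fixed integer $N\ge1$, we construct a function $X(f)$ of the density and the seed with the following properties (Theorems 2 and 3).

- It has exactly the distribution function $F$.
- For every seed, it is nondecreasing in the order $\preceq$ and continuous in total variation, and $|F(X(f))-U|\le 1/N$.
- For every $f$, a black box algorithm computes it with probability one, in expected time bounded independently of $f$.

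Section 5 applies this to the truncated gamma family with any real $\lambda$. Section 6 shows that $\preceq$ cannot be replaced by the stochastic order, and that continuity cannot be replaced by absolute continuity. The constants have not been optimized, and for a single isolated variate ordinary rejection remains preferable.

Several methods achieve part of this. Numerical inversion [2] is approximate. Schmeiser and Kachitvichyanukul [15] give guidelines for inducing correlation with generators other than inversion. Wilson's layered couplers [17] are exact and monotone for location or scale families, but they jump. The Poisson construction behind A* sampling [11] is a maximization, and hence respects $\preceq$. It also jumps, and its cost grows as the target moves away from the shared proposal. The universal log-concave generators [3,6] use the exact normalization constant and are not designed to preserve order. The methods of [8,13] estimate derivatives while leaving the underlying sampler unchanged. We know of no earlier exact black box generator that is monotone, continuous and uniformly fast.

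We borrow slice variables [1] (their monotonicity in a different order is exploited in [12]), random dyadic splitting of mass [7], and the principle of refining bounds until they decide the outcome [4]. The new ingredient is described in the next section.

## 2. A uniform random variable that is locally constant in its endpoints

The variate $a+(b-a)U$ can be computed only if $a$ and $b$ are known exactly. We need a substitute that is still monotone and continuous, but is determined by approximate values of $a$ and $b$.

Fix $\alpha\in(0,1/2)$ and put $r=2^{-1/\alpha}$. From now on, $C$ and the constants in $O(\cdot)$ depend at most on $\alpha$, $K$ and $N$. Let $S$ be the continuous Cantor function with $S(x+1)=S(x)+1$ and

$$S(x)=\begin{cases}S(x/r)/2,&0\le x\le r,\\ 1/2,& r\le x\le 1-r,\\ 1-S(1-x),&1-r\le x\le 1.\end{cases}$$

Over a subinterval of $[0,1]$ of length $x$, it increases by at most $x^\alpha$. Indeed, the identity has this property and the recursion preserves it. The only case to check is an interval that meets the two outer pieces in lengths $x_1,x_2\le r$, and then

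$$x_1^\alpha+x_2^\alpha\le\Big(\frac{x_1+x_2}{2r}\Big)^\alpha\le(x_1+x_2+1-2r)^\alpha .$$

Take entries $\xi_j$, $j\in\mathbb Z\cup\{\infty\}$, from the seed, and define

$$\varphi_j(p)=\tfrac12\big(S(2p+\xi_j)-S(\xi_j)\big),\qquad 0\le p\le1 .$$

Each $\varphi_j$ is nondecreasing and fixes $0$, $1/2$ and $1$. Since $S(x)-x$ is periodic, $\mathbb E\{\varphi_j(p)\}=p$. An interval of length at most one meets at most two periods, so

$$|\varphi_j(p)-\varphi_j(p')|\le|p-p'|^\alpha\quad\text{if }|p-p'|\le1/2. \tag{1}$$

With an extra factor $2$, this holds for all $p,p'$. In each period, $S$ increases only on $2^k$ intervals of length $r^k$. Choosing $r^k$ of the order of $|p-p'|$ gives

$$\mathbb P\{\varphi_j(p)\ne\varphi_j(p')\}\le C|p-p'|^{1-\alpha}. \tag{2}$$

A *cell of level $j$* is an interval $[k2^j,(k+1)2^j]$ with $k$ an integer. We also count $\mathbb R$ as a cell, of level $\infty$ and with midpoint $0$. Let $\mu$ be the uniform law on $[a,b]$, $a<b$. For a cell $I$ of level $j$ with $\mu(I)>0$, let $p_I$ be the conditional $\mu$-probability of its left half. Give its left half the weight $W_I=\varphi_j(p_I)$ and its right half the weight $1-W_I$.

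Let $Q(I)$ be the product of the weights on the chain that leads from $\mathbb R$ down to $I$. All but finitely many factors equal one. Put $Q(I)=0$ if $\mu(I)=0$.

Call $I$ *split* if $0<p_I<1$. Below the largest split cell, every split cell has a half that lies inside $[a,b]$. A chain therefore takes at most two steps whose conditional probability is in $(1/2,1)$: one at its first split, and one on entering a cell inside $[a,b]$. By (1), a step of conditional probability $q\le1/2$ has weight at most $\min(1/2,q^\alpha)$. Thus, if $I$ is reached after $k$ splits,

$$Q(I)\le4\min\big(2^{-k},\mu(I)^\alpha\big). \tag{3}$$

It follows that $Q$ extends to a probability measure on $[a,b]$ with a continuous distribution function $H$. This measure is uniform on every cell inside $[a,b]$.

Take two more variables from the seed, $R$ uniform on $(0,1)$ and $D$ uniform on $(1,2)$. Define

$$\Psi(a,b)=D\,H^{-1}(R),\quad\text{where $H$ is built for the interval }[a/D,b/D].$$

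The dilation serves only to speed up the first pass of the following algorithm.

```
[Algorithm for Ψ(a,b), when a < b are known exactly.]
[Set-up]
  a ← a/D,  b ← b/D,  u ← R
[Generation]
  loop
    I ← the smallest cell containing [a,b]
    if I = [a,b] then return D(a + u(b − a))
    c ← midpoint of I,  j ← level of I
    W ← φ_j((c − a)/(b − a))
    if u < W then b ← c,  u ← u/W
             else a ← c,  u ← (u − W)/(1 − W)
```

**Theorem 1.** *The variable $\Psi(a,b)$ is uniform on $[a,b]$. For every seed, it is nondecreasing in $a$ and in $b$. If $L=b-a$ and $|a-a'|+|b-b'|=\varepsilon L$ with $0<\varepsilon\le1/2$, then*

$$|\Psi(a,b)-\Psi(a',b')|\le\frac{CL\,\varepsilon^\alpha\log(1/\varepsilon)}{\min(R,1-R)}, \tag{4}$$

$$\mathbb P\{\Psi(a,b)\ne\Psi(a',b')\}\le C\varepsilon^{1-\alpha}\log(1/\varepsilon). \tag{5}$$

*The time taken by the algorithm has second moment at most $C$.*

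**Proof.** For everything but the time, we condition on $D$ and rescale so that $D=1$. Primes refer to $[a',b']$.

*Distribution and order.* The levels are independent, so $\mathbb E\{Q(I)\}=\mu(I)$ for every cell. Hence $\Psi(a,b)$ is uniform. If $I=[x,y]$ has midpoint $c$, then

$$H(c)=(1-W_I)H(x)+W_IH(y). \tag{6}$$

When $\mu(I)=0$, this holds with any value of $W_I$.

Let $a\le a'$ and $b\le b'$. On cells charged by both laws we have $p_I\ge p'_I$, and so $W_I\ge W'_I$. Thus $H(0)\ge H'(0)$, while $H=H'$ at $\pm2^j$ for large $j$. Induction with (6) gives $H\ge H'$ at all dyadic points, and therefore everywhere.

*A lower bound on the density.* We claim that almost everywhere on $[a,b]$,

$$\frac{dH}{dx}\ge\frac{\min(H,1-H)}{2L}. \tag{7}$$

This is clear if $[a,b]$ is a cell. Otherwise, let $J$ be a maximal cell inside $[a,b]$. By symmetry, assume that it lies to the right of the midpoint of the largest split cell.

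If $J$ is a right half, its parent is that largest split cell, and no mass lies to the right of $J$. If $J$ is a left half, it has weight at least $1/2$, and all mass to its right lies in its sibling. In both cases $1-H\le2Q(J)$ on $J$. The density on $J$ is at least $Q(J)/L$, which proves (7).

*Proof of (4).* Direct subtraction shows that on cells charged by both laws,

$$|p_I-p'_I|\le\varepsilon/\mu(I). \tag{8}$$

By (6), the value of $|H-H'|$ at the midpoint of $I$ exceeds its maximum over the endpoints by at most

$$\min(Q(I),Q'(I))\,|W_I-W'_I| .$$

We sum these terms along a chain. The two intervals overlap, so a nonzero term comes from a cell that is split for at least one of the two laws. By (1), (3) and (8), the $k$-th split cell of $\mu$ contributes $O(\min(2^{-k},\varepsilon^\alpha))$. The same holds for $\mu'$, since $L'\ge L/2$. Therefore

$$\Delta=\sup|H-H'|=O(\varepsilon^\alpha\log(1/\varepsilon)).$$

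Put $v=\min(R,1-R)$. If $\Delta\le v/2$, then by (7) the two quantiles differ by at most $4L\Delta/v$. If $\Delta>v/2$, this bound is trivial.

*Proof of (5).* Choose $j_0$ with $\varepsilon L\le2^{j_0}<2\varepsilon L$. With probability at least $1-6\varepsilon$, the cell of level $j_0$ that contains $\Psi(a,b)$ lies inside both intervals. Suppose that, in addition, $W_I=W'_I$ for all its ancestors $I$. Then $H=H'$ on that cell, and by (7) the two quantiles coincide.

The event $\Psi(a,b)\in I$ has conditional probability $Q(I)$ given all the $\xi_j$, and $Q(I)$ depends only on levels above that of $I$. By (2) and (8),

$$\mathbb P\{\Psi(a,b)\in I,\ W_I\ne W_I'\}\le C\mu(I)\big(\varepsilon/\mu(I)\big)^{1-\alpha}\le C\varepsilon^{1-\alpha}.$$

It remains to count the cells above level $j_0$ with $p_I\ne p'_I$. Each overlaps the symmetric difference of the two intervals, so there are at most four per level. This gives $O(\log(1/\varepsilon))$ cells of length at most $4L$. A longer cell must have its midpoint in $[a,b]\cup[a',b']$. Midpoints of such cells are more than $2L$ apart, so there is at most one. This proves (5).

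*Time.* If $a<0<b$, the first cell is $\mathbb R$. Otherwise assume $0\le a<b$, and search upward from level $\lceil\log_2(L/D)\rceil$.

The search passes a level $j$ with $2^j\ge L$ only if $nD2^j\in(a,b)$ for some integer $n\ge n_0=\max(1,a2^{-j-1})$. There are at most $b2^{-j}\le3n_0$ candidates for $n$, each with probability at most $L/(n_02^j)$. The total is at most $3L2^{-j}$, so the length of the search has a geometric tail.

In later passes, the required cell has the previous midpoint as an endpoint, and its level is $\lceil\log_2(b-a)\rceil$ for the current $a,b$. Given the past, $u$ is uniform. Each such pass therefore stops, or selects a full cell, with probability at least $1/2$.

Finally, every pass uses a new $\xi_j$. Each of the two arguments of $S$ is thus uniform modulo one, and each step of the recursion for $S$ stops with probability $1-2r$. Minkowski's inequality bounds the second moment of the total time. $\square$

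## 3. A random interval for a log-concave density

Next, we write $f$ as a mixture of uniform densities whose endpoints are monotone and continuous in $f$. They need not be exactly computable.

Normalize so that $f(m)=1$. The inequality of [3] reads

$$f(x)\le\exp(1-|x-m|/\sigma). \tag{9}$$

The function $\rho(u)=f(F^{-1}(u))$ is concave on $(0,1)$, because its derivative is $\sigma(\log f)'(F^{-1}(u))$. It is positive with supremum one, so it lies above a tent of height one on $[0,1]$. Hence

$$\rho(u)\ge\min(u,1-u),\qquad \int_{\{f<v\}}f\le v\sigma\quad(0<v<1). \tag{10}$$

Note also that $F^{-1}$ has derivative $\sigma/\rho$.

Take two further entries $V_-,V_+$ from the seed. Put

$$M_-(x)=\sup_{y\le x}f(y)=f(\min(x,m)),\qquad M_+(x)=\sup_{y\ge x}f(y)=f(\max(x,m)),$$

and, when $f(x)>0$,

$$a_f(x)=\inf\{y:f(y)\ge V_-M_-(x)\},\qquad b_f(x)=\sup\{y:f(y)\ge V_+M_+(x)\}.$$

Let $Y=F^{-1}(U)$ and $k=\lfloor NU\rfloor$. With $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$, define

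$$A=\max\Big(a_f(Y),F^{-1}\big(\tfrac kN\big)\Big),\qquad B=\min\Big(b_f(Y),F^{-1}\big(\tfrac{k+1}N\big)\Big).$$

Since $f$ is positive and continuous at $Y$, we have $A\le Y<B$. Our random variate is

$$X(f)=\Psi(A,B).$$

It depends only on the seed and on $F$. In particular, it does not depend on the choice of $m$ or $z$.

The interval $[a_f(Y),b_f(Y)]$ contains $\{f\ge\max(V_-,V_+)\}$. By (10), its length is at least $\sigma\min(1-V_-,1-V_+)$. Let $d$ be the distance from $U$ to $\{1/N,\dots,(N-1)/N\}$, with $d=1$ if $N=1$. The derivative of $F^{-1}$ is at least $\sigma$, so

$$B-A\ge\ell\overset{\rm def}=\sigma\min(d,1-V_-,1-V_+). \tag{11}$$

**Theorem 2.** *The variable $X(f)$ has distribution function $F$. For every seed:*

1. *$f\preceq g$ implies $X(f)\le X(g)$;*
2. *$X(f_n)\to X(f)$ whenever the log-concave laws of $f_n$ converge in total variation to that of $f$;*
3. *$X(f)$ is nondecreasing in $U$, and $k/N\le F(X(f))\le(k+1)/N$.*

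*Furthermore, if $f\preceq g$, and the two means differ by $\tau$ times the scale of $f$, then*

$$\mathbb P\{X(f)\ne X(g)\}\le C\tau^{1/3}. \tag{12}$$

**Proof.** Let $T_\pm=V_\pm M_\pm(Y)$. Since $f=M_-M_+$, the triple $(Y,T_-,T_+)$ is uniform on the set

$$\{(x,t_-,t_+):0<t_-\le M_-(x),\ 0<t_+\le M_+(x)\}.$$

Given $T_-$, $T_+$ and $k$, the variable $Y$ is therefore uniform on $[A,B]$. By Theorem 1, so is $X(f)$. Thus $X(f)$ and $Y$ have the same law.

*Order.* Let $f\preceq g$ and $x\le x'$, with $f(x)>0$ and $g(x')>0$. We claim that

$$a_f(x)\le a_g(x'),\qquad b_f(x)\le b_g(x'). \tag{13}$$

Let $y=b_f(x)$, and let $w$ maximize $g$ on $[x',\infty)$. If $y\le w$, we are done, since $w\le b_g(x')$. Otherwise $x\le w<y$, so $f(w)>0$ and

$$f(w)g(y)\ge f(y)g(w)\ge V_+f(w)g(w).$$

Dividing by $f(w)$ gives $y\le b_g(x')$. The other inequality follows by reflection.

The likelihood ratio order implies $F^{-1}\le G^{-1}$. By (13), $A$ and $B$ are thus nondecreasing in $f$ and in $U$. Together with $A\le X(f)\le B$, this proves statements 1 and 3.

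*Continuity.* For this step, normalize all densities to integrate to one. Weakly convergent log-concave densities converge uniformly on closed sets of continuity points of the limit density [16]. Here, only the endpoints of the support can be discontinuities.

The quantiles converge, so $\rho_n\to\rho$ locally uniformly on $(0,1)$. By concavity, $\rho_n(u)\le\rho_n(1-\eta)/(1-\eta)$ for $u\ge1-\eta$. Hence $\sup_{u\ge U}\rho_n(u)\to\sup_{u\ge U}\rho(u)$. In other words, the levels $T_{+,n}$ converge to $T_+$, which lies strictly between $0$ and $\max f$.

By log-concavity, $f>T_+$ just to the left of $b_f(Y)$, and $f<T_+$ to the right of it. Choose continuity points $y_1<b_f(Y)<y_2$ as close together as we like. For large $n$,

$$f_n(y_1)>T_{+,n}>f_n(y_2),$$

and unimodality places $b_{f_n}(Y_n)$ in $[y_1,y_2]$. So $B$ is continuous in $f$, and by symmetry so is $A$. Statement 2 now follows from (4).

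*Proof of (12).* Let $[A',B']$ be the interval for $g$, and put $Z=(A'-A)+(B'-B)\ge0$. The mean of $f$ is $\mathbb E\{A+B\}/2$, so $\mathbb E\{Z\}=2\tau\sigma$. By (5), (11) and Hölder's inequality, the probability in (12) is at most

$$C\,\mathbb E\{(Z/\ell)^{1/3}\}\le C\,(\mathbb E\{Z\})^{1/3}\big(\mathbb E\{\ell^{-1/2}\}\big)^{2/3}=O(\tau^{1/3}).\qquad\square$$

By (12), nearby ordered densities usually yield identical variates. Inversion does not have this property, which is what coupling from the past [14,17] requires on a continuous state space.

## 4. The algorithm

We bracket $A$ and $B$, and evaluate $\Psi$ at the two lower bounds and at the two upper bounds. If the results agree, then by monotonicity their common value is exactly $X(f)$.

The brackets come from a crude quadrature. For $0<\delta\le1/2$, we construct in time $O(\delta^{-1/2}\log^2(1/\delta))$ a piecewise exponential function $\hat f$ with

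$$0\le\hat f\le f,\qquad\int(f-\hat f)\le\delta\sigma. \tag{14}$$

Put $\theta=\delta/(8K)$, $\Lambda=1+\log(1/\theta)$ and $h=-\log f$. We describe the part to the right of $m$. By (9), the set $\{f\ge\theta\}$ ends within $z\Lambda$ of $m$. Bisection finds a point $y\ge m$ of this set within $\theta z$ of its end. On $[m,y]$, the function $h$ is convex, nondecreasing and at most $\Lambda$.

Let $y_i=y-2^{-i}(y-m)$ for $i=0,1,\dots$, stopping as soon as $y-y_i\le\theta z$. This gives $O(\Lambda)$ intervals $[y_i,y_{i+1}]$. The $i$-th has length $L_i=y-y_{i+1}$, and convexity gives $0\le h'\le\Lambda/L_i$ on it.

Divide each interval into $n=\lceil\Lambda/\sqrt\theta\rceil$ equal parts, and let $\hat h\ge h$ be the linear interpolant. Set $\hat f=e^{-\hat h}$ on these intervals and $\hat f=0$ beyond them. Then

$$\int_{y_i}^{y_{i+1}}(f-\hat f)\le\int_{y_i}^{y_{i+1}}(\hat h-h)\le\Big(\frac{L_i}n\Big)^2\frac{\Lambda}{L_i}.$$

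These errors add up to at most $\Lambda^2z/n^2\le\theta z$. The omitted part of $\{f\ge\theta\}$ has length at most $2\theta z$. By (10), the remaining tail has integral at most $\theta z$. Both sides together lose at most $8\theta z\le\delta\sigma$, which is (14).

The distribution function $\hat F$ of $\hat f$ satisfies $\sup|\hat F-F|\le\delta$. It can be inverted within the same time bound by using $\exp$ and $\log$. As before, its inverse is taken to be $-\infty$ at $0$ and $\infty$ at $1$.

```
[Monotone generator for a log-concave f with mode m and z/K ≤ σ ≤ z.]
[Set-up]
  k ← ⌊NU⌋,  w ← min(U, 1 − U)
[Generation]
  for δ = 1/2, 1/4, 1/8, ... do
    if min(w, V₋, V₊) ≥ 4δ then
      construct the approximation in (14); let q be its quantile function
      x ← q(U)
      find a and b within δz of a_f(x) and b_f(x), by bisection
      a ← max(a, q(k/N)),  b ← min(b, q((k+1)/N))
      η ← 5δz/w
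      if a < b then
        X₋ ← Ψ(a − η, b − η),  X₊ ← Ψ(a + η, b + η)
        if X₋ = X₊ then return X₋
```

All stages use the same seed.

**Theorem 3.** *For every log-concave $f$, given a mode $m$ and a number $z$ with $z/K\le\sigma\le z$, the algorithm halts with probability one and returns $X(f)$. Its expected time is bounded by a constant that depends only on $\alpha$, $K$ and $N$.*

**Proof.** Consider a stage that passes the first test. Each argument $u\in(0,1)$ of $q$ satisfies $\min(u,1-u)\ge w/2$. Also, $|F(q(u))-u|\le\delta\le w/4$. By (10),

$$|q(u)-F^{-1}(u)|\le4\delta z/w .$$

Log-concavity gives $f\preceq f(\cdot-c)$ for $c\ge0$. So (13) yields

$$b_f(x)\le b_f(x+c)\le b_{f(\cdot-c)}(x+c)=b_f(x)+c$$

whenever $f(x)$ and $f(x+c)$ are positive. The same holds for $a_f$. The computed endpoints therefore satisfy $|a-A|\le\eta$ and $|b-B|\le\eta$. By Theorem 1, $X_-\le X(f)\le X_+$, so a returned value is correct.

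By (10), $f(x)\ge\delta$, so both levels $V_\pm M_\pm(x)$ exceed $\delta^2$. By (9), the bisections can be confined to within $z(1+2\log(1/\delta))$ of $m$. They take $O(\log(1/\delta))$ steps. Apart from the two calls of $\Psi$, a stage thus takes time $O(\delta^{-1/2}\log^2(1/\delta))$.

Fix $\beta$ halfway between $1/2$ and $1-\alpha$, and condition on $U,V_-,V_+$. The arguments of $\Psi$ are then fixed, and the entries of the seed that $\Psi$ uses remain independent.

If $\eta\le\ell/10$, then (11) gives $b-a\ge4\ell/5$, and (5) applies with $\varepsilon\le5\eta/\ell$. Hence a stage that passes the first test fails to return with conditional probability at most $C(\eta/\ell)^\beta$. For $\eta>\ell/10$ this bound is trivial. The first test fails with probability $O(\delta)$. Altogether, stage $\delta$ fails with probability at most

$$C\delta+C\delta^\beta\,\mathbb E\Big\{\big(w\min(d,1-V_-,1-V_+)\big)^{-\beta}\Big\}=O(\delta^\beta).$$

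The expectation is finite because $\beta<1$ and because $w$ and $d$ vanish at different values of $U$.

Stage $2^{-n}$ is therefore reached with probability $O(2^{-\beta n})$. By Theorem 1 and the Cauchy–Schwarz inequality, its calls of $\Psi$ add $O(2^{-\beta n/2})$ to the expected time. The total is at most

$$C\sum_{n\ge1}\big(n^22^{(1/2-\beta)n}+2^{-\beta n/2}\big)<\infty.\qquad\square$$

## 5. A special case: the truncated gamma density

Let $\lambda$ be any real number, and let $0\le s<t\le\infty$, with $s>0$ if $\lambda\ge1$. If a random variable has density proportional to $x^{-\lambda}e^{-x}$ on $[s,t]$, then its logarithm has the log-concave density proportional to

$$f(y)=\exp\big((1-\lambda)y-e^y\big),\qquad\log s\le y\le\log t .$$

Unlike [5], we do not divide by $s$ before taking logarithms. Using one transformation for all parameters keeps the densities comparable. Raising $s$ or $t$, or lowering $\lambda$, moves $f$ up in the order $\preceq$. By dominated convergence, its law is continuous in $(\lambda,s,t)$ in total variation.

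The mode is $m=\log x_0$, where $x_0=\min(t,\max(s,1-\lambda))$. With $\gamma=|\lambda-1+x_0|$, we have on the support

$$-\log\frac{f(m+y)}{f(m)}=\gamma|y|+x_0(e^y-1-y).$$

As in [5], the scale on each side of the mode is the minimum of three lengths. With $1/0=\infty$, set

$$z_+=\min\Big(\log\frac t{x_0},\ \frac1\gamma,\ \log\big(1+x_0^{-1/2}\big)\Big),\qquad z_-=\min\Big(\log\frac{x_0}s,\ \frac1\gamma,\ \max\big(x_0^{-1},x_0^{-1/2}\big)\Big).$$

On either side, $x_0(e^y-1-y)$ reaches one at a distance between one and two times the third length. On the right this follows by substitution. On the left it follows from

$$\frac{y^2}{2+y}\le e^{-y}-1+y\le\min(y,y^2/2),\qquad y\ge0 .$$

The exponent is thus at most $2$ up to distance $z_\pm$. Beyond distance $2z_\pm$, either $f$ vanishes or, by convexity, the exponent is at least $|y|/(2z_\pm)$. Therefore

$$e^{-2}(z_++z_-)\le\sigma\le4(z_++z_-),$$

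and we can take $z=4(z_++z_-)$ and $K=30$.

By Theorems 2 and 3, $e^{X(f)}$ is an exact, uniformly fast generator for the whole family. For every seed it is jointly continuous in the three parameters, nondecreasing in $s$ and $t$, and nonincreasing in $\lambda$. This includes the passage through $\lambda=1$, where [5] changes algorithms, as well as the ordinary gamma distribution.

## 6. The stochastic order, and other limits

Inversion is monotone for the usual stochastic order, which compares more pairs than $\preceq$ does. It is also smooth along smooth families. The last theorem shows that neither property is available in the black box model. It also explains why our algorithm can fail to halt on exceptional densities when the seed is held fixed. We assume $K\ge2$. For the general question of realizing stochastic orders by couplings, see [9].

**Theorem 4.**

*(a) Let variables $X(f)$, one for each log-concave $f$ and with distribution function $F$, be defined on a common probability space. Suppose that $X(f)\le X(g)$ almost surely whenever $F\ge G$. Then there is a uniform variable $U$ such that $X(f)=F^{-1}(U)$ almost surely for each $f$. No black box algorithm that halts almost surely on every input computes such a family.*

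*(b) Let $X_t$ be uniform on $[0,t]$ for $1\le t\le2$. Suppose that a black box algorithm, given the indicator of $[0,t]$, $m=0$ and $z=2$, halts almost surely for each $t$ and returns $X_t$ whenever it halts. Then, with positive probability, $t\mapsto X_t$ is not absolutely continuous, and either it is discontinuous or the algorithm fails to halt for some $t$.*

**Proof.** (a) We identify events that differ by null sets. Fix $x$ and $u\in(0,1)$, and consider the laws with $F(x)=u$. For each of them, $\{X(f)\le x\}$ has probability $u$. If two of these laws are stochastically comparable, the two events are nested, and hence equal.

These laws correspond to the positive concave functions $\rho$ on $(0,1)$ through

$$F^{-1}(v)=x+\int_u^v\frac{dw}{\rho(w)} .$$

Two of them are comparable if $\rho_1-\rho_2$ is nonnegative on one side of $u$ and nonpositive on the other. Take a supporting line of $\rho$ at $u$. Replace $\rho$ by this line first to the left of $u$, then also to the right, and finally replace the line by the constant $\rho(u)$. Each step preserves concavity and passes between comparable laws. Our event therefore equals the event $E_c$ of the uniform law with quantile function $x+c(v-u)$, where $c=1/\rho(u)$.

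Next, put $\kappa=c(1-u)$ and consider the shifted exponential law with quantile function

$$x+\frac{\varepsilon^2}{2\kappa}+\kappa\log\frac{1-u}{1-v}\ \ge\ x+\frac{\varepsilon^2}{2\kappa}+c(v-u)+\frac\kappa2(v-u)^2\ \ge\ x+c(v-u)+|\varepsilon(v-u)| .$$

It dominates the uniform laws with slopes $c$ and $c+\varepsilon$, and it gives mass $u-O(\varepsilon^2)$ to $(-\infty,x]$. So $E_c$ and $E_{c+\varepsilon}$ differ by a set of probability $O(\varepsilon^2)$. Here the constant depends on $u$ and is locally bounded in $c$. Subdividing an interval of slopes into ever shorter steps shows that $E_c$ does not depend on $c$. Call this event $E(x,u)$.

If $x<y$ and $u<v<1$, some uniform law has $F(x)=u$ and $F(y)=v$. Hence $E(x,u)\subseteq E(y,v)$. Any two events $E(x,u)$ and $E(x',u)$ thus lie in a common event whose probability is arbitrarily close to $u$, and so they are equal. This says that $\{F(X(f))\le u\}$ does not depend on $f$. Letting $u$ range over the rationals gives the common variable $U=F(X(f))$.

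Now take $f(x)=e^{-x^2/2}$, $m=0$ and $z=3$. For each open interval $J\subset(1,2)$ with rational endpoints, obtain $f_J$ by replacing $\log f$ on $J$ with its chord. The same $m$ and $z$ are valid for $f_J$.

A halting run on $f$ makes no evaluation in some $J$, and then $X(f_J)=X(f)$. Since $U$ is common to all densities, $X(f)$ must almost surely be a zero of one of the functions $F_J-F$. Each of these has finitely many zeros, and there are countably many $J$. This contradicts the normal distribution of $X(f)$.

(b) Every answer of the black box is $0$ or $1$. For a fixed seed, the halting runs therefore produce only countably many outputs. By Fubini's theorem, almost every seed gives a halting run for almost every $t$. Take such a seed in the event $X_1\ne X_2$, which has positive probability.

If $t\mapsto X_t$ were absolutely continuous, its derivative would vanish almost everywhere on each level set. It would then vanish almost everywhere, forcing $X_1=X_2$. If the path were continuous and the algorithm halted for all $t$, its range would be a countable interval, again forcing $X_1=X_2$. $\square$
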